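\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lh}{\widehat{L}}

\title{PAC-Bayes and Bayesian Inference from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main result of Germain, Bach, Lacoste and Lacoste-Julien (2016): a PAC-Bayesian bound for sub-gamma losses that is minimized by the Bayesian posterior, where its value is given by the marginal likelihood. The proof applies $\ln u\le u-1$ to two explicit functions and uses Markov's inequality once. It retains every constant, but it assumes that the loss of each predictor is sub-gamma, whereas the original statement averages this assumption over the prior. Some change is unavoidable: we show that the statement as printed is false for every sample size $n\geq2$. Under the printed assumption, we prove the bound with $\KL$ in place of $\KL/n$, and show that this coefficient cannot be improved in general.
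\end{abstract}

\section{Introduction}

PAC-Bayesian theory was founded to give frequentist guarantees to learners that hold a prior \cite{mcallester,shawe}. Germain, Bach, Lacoste and Lacoste-Julien \cite{germain} tied it to Bayes' rule in two steps. First, for the negative log-likelihood loss, the trade-off found in PAC-Bayesian bounds is minimized by the Bayesian posterior, and its minimum is the negative log marginal likelihood. Second, this trade-off bounds the generalization risk of sub-gamma losses, which may be unbounded. The two steps meet in their Corollary~5, and together they form what we call their main theorem. Morningstar, Alemi and Dillon \cite{morningstar} later noticed that the proof of the second step is incorrect, and proposed to place the tail assumption on each predictor.\footnote{Appendix~\ref{app:related} discusses earlier work and the origin of the ideas used here.}

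In this note, we derive both steps from one elementary inequality (Section~\ref{sec:bridge}). The first step, and the bound of \cite{germain} for bounded losses, are obtained exactly as stated there. The sub-gamma bound is obtained with the same conclusion, under the assumption on each predictor. In that respect we fall short of the printed statement, as any proof must: Section~\ref{sec:avg} gives a counterexample, followed by the bound that the printed assumption does imply. We then treat model selection (Section~\ref{sec:ms}) and Bayesian linear regression (Section~\ref{sec:linreg}). Our simplification consists in removing intermediate results from an argument that was already short. The underlying mechanism remains that of Catoni \cite{catoni} and Zhang \cite{zhang}.

\section{PAC-Bayesian Theory}
\label{sec:setting}

The learning sample $S=(z_1,\dots,z_n)\sim\D^n$ consists of i.i.d.\ pairs $z_i=(x_i,y_i)$. Let $\F$ be a measurable space of predictors, and let $\ell(f,z)$ be a real-valued, jointly measurable loss that is $\D$-integrable for each $f$. The empirical and generalization risks are
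\[
\Lh(f)=\frac1n\sum_{i=1}^n\ell(f,z_i),\qquad L(f)=\E_{z\sim\D}\,\ell(f,z).
\]
A \emph{prior} $\pi$ on $\F$ is fixed before the sample is drawn. A \emph{posterior} is any distribution $\rho$ having a density $r=d\rho/d\pi$; other distributions have infinite divergence from $\pi$ and can be ignored. We have $\KL(\rho\|\pi)=\E_\rho\ln r$, and the PAC-Bayesian trade-off is
\begin{equation}\label{eq:J}
J(\rho)\ =\ \E_\rho\big[n\Lh+\ln r\big]\ =\ n\,\E_\rho\Lh+\KL(\rho\|\pi).
\end{equation}
The first expression is the definition, and it equals the second whenever the latter makes sense. A risk bound is asserted for all posteriors for which its right-hand side is defined and is not $+\infty$.

\paragraph{Sub-gamma losses.}
Fix $s^2\geq0$ and $c\in[0,1)$, where $c=0$ is the sub-Gaussian case. Put
\[
\psi_f(\lambda)=\ln\E_{z\sim\D}\,e^{\lambda(L(f)-\ell(f,z))},\qquad \kappa=\frac{s^2}{2(1-c)}.
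\]
We distinguish a \emph{pointwise} and an \emph{averaged} assumption, each imposed for $0<\lambda<1/c$:
\begin{align}
\psi_f(\lambda)&\ \le\ \frac{\lambda^2s^2}{2(1-c\lambda)}\quad\text{for $\pi$-almost every $f$},\tag{P}\label{P}\\
\ln\E_{f\sim\pi}\,e^{\psi_f(\lambda)}&\ \le\ \frac{\lambda^2s^2}{2(1-c\lambda)}.\tag{A}\label{A}
\end{align}
Equations~(15) and~(16) of \cite{germain} are of the averaged kind, while the later works \cite{bm,casado,morningstar} use the pointwise kind. Our bounds need only the value $\lambda=1$, at which both right-hand sides equal $\kappa$.

\section{Bridging Bayes and PAC-Bayes in One Inequality}
\label{sec:bridge}

Let $Z=\E_\pi e^{-n\Lh}$, and let $\rho^*$ be the posterior with density $e^{-n\Lh}/Z$. Statements about $\rho^*$ concern the samples for which it exists, that is, for which $Z<\infty$. For the negative log-likelihood loss $\ell(\theta,x,y)=-\ln p(y|x,\theta)$, the function $e^{-n\Lh}$ is the likelihood of the sample. In that case $Z$ is the marginal likelihood and $\rho^*$ is the Bayesian posterior.

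Part~(i) below contains Equations~(4), (8) and~(10) of \cite{germain}. Part~(ii) is their Corollary~5, and for $c=0$ their Corollary~4, under Assumption~\eqref{P}.

\begin{thm}\label{thm:main}
Given $\D$, $\F$, $\ell$, $\pi$ and $\delta\in(0,1]$, the following hold.
\begin{enumerate}
\item[(i)] The posterior $\rho^*$ is the unique minimizer of $J$, and $J(\rho^*)=-\ln Z$.
\item[(ii)] Under Assumption~\eqref{P}, with probability at least $1-\delta$ over $S\sim\D^n$,
\begin{equation}\label{eq:uniform}
\forall\rho:\qquad \E_\rho L\ \le\ \frac1n\Big[J(\rho)+\ln\frac1\delta\Big]+\frac{s^2}{2(1-c)}.
\end{equation}
In particular, on the same event,
\begin{equation}\label{eq:evidence}
\E_{\rho^*}L\ \le\ \frac{s^2}{2(1-c)}-\frac1n\ln(Z\delta).
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
Let $h>0$ satisfy $\E_\pi h\le1$. Since $\ln u\le u-1$, every posterior satisfies
\begin{equation}\label{star}
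\E_\rho\ln\frac hr\ \le\ \E_\rho\frac hr-1\ \le\ \E_\pi h-1\ \le\ 0.\tag{$\star$}
\end{equation}

(i) Take $h=e^{-n\Lh}/Z$. Then \eqref{star} reads $J(\rho)\geq-\ln Z$, with equality for $r=h$. Conversely, equality in its first two steps forces $r=h$ $\rho$-almost surely and $r>0$ $\pi$-almost surely, so $\rho=\rho^*$.

(ii) Take $h=\delta\,e^{n(L-\Lh-\kappa)}$. For almost every fixed $f$, independence of the $z_i$ gives
\[
\E_S\,h(f)=\delta\,e^{n(\psi_f(1)-\kappa)}\le\delta .
\]
Hence $\E_S\E_\pi h\le\delta$ by Tonelli's theorem, and $\E_\pi h\le1$ with probability at least $1-\delta$ by Markov's inequality. On this event, \eqref{star} is \eqref{eq:uniform}. Choosing $\rho=\rho^*$ gives \eqref{eq:evidence}.
\end{proof}

No further integrability condition is needed. Indeed, $\ln(h/r)$ lies below the $\rho$-integrable function $h/r$. When $J(\rho)<\infty$, each term on the right of
\[
nL=(n\Lh+\ln r)+\ln\frac hr+n\kappa+\ln\frac1\delta
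\]
therefore has an integrable positive part, and the expectations can be added.

\paragraph{Comparison with earlier proofs.}
The route of \cite{germain} quotes the Donsker--Varadhan inequality, derives from it a general bound of \cite{arc}, and estimates the moment term of that bound. It also quotes the optimality of the Gibbs posterior, and evaluates $J(\rho^*)$ by a separate calculation. The shortest correct routes that we know are those of \cite[Section~2]{zhang} and \cite[Section~2.1]{alquier}, the latter written for bounded losses. Both obtain $\KL\geq0$ from Jensen's inequality, normalize an auxiliary Gibbs measure to reach the Donsker--Varadhan inequality, and then exponentiate it in order to apply Markov's inequality.

Above, $\delta$ and $\kappa$ are placed inside $h$, and $h$ is only required to have mass \emph{at most} one. The conclusion of Markov's inequality is then exactly the hypothesis of \eqref{star}, and the conclusion of \eqref{star} is exactly the risk bound. The auxiliary measure, its log-partition function, the variational formula and Jensen's inequality are not needed. Inequality~\eqref{star} is itself classical: it is Gibbs' inequality, and normalizing $h$ would turn it back into that of Donsker and Varadhan.

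\paragraph{Bounded losses.}
Another choice of $h$ gives Equation~(2) and Corollary~2 of \cite{germain}, which are deduced there from a theorem of Catoni \cite{catoni}. Suppose that $m(f)=\E_z\,e^{-\ell(f,z)}$ is finite for all $f$, and let
\begin{equation}\label{eq:hm}
h=\delta\,e^{-n\Lh}/m^n.
\end{equation}
Then $\E_S\,h(f)=\delta$ for each $f$, so again $\E_\pi h\le1$ with probability at least $1-\delta$.

\begin{cor}\label{cor:bounded}
Given $\D$, $\F$, $\pi$, $\delta\in(0,1]$ and a loss with values in $[a,b]$, $a<b$, with probability at least $1-\delta$,
\[
\forall\rho:\qquad \E_\rho L\ \le\ a+\frac{b-a}{1-e^{a-b}}\Big[1-e^a\big(\delta e^{-J(\rho)}\big)^{1/n}\Big].
\]
The right-hand side is smallest at $\rho^*$, where $e^{-J(\rho^*)}=Z$.
\end{cor}
\begin{proof}
Jensen's inequality and \eqref{star}, applied to \eqref{eq:hm}, give $\E_\rho m\geq e^{\E_\rho\ln m}\geq(\delta e^{-J(\rho)})^{1/n}$. By convexity, $e^{a-\ell}\le1-\frac{1-e^{a-b}}{b-a}(\ell-a)$. Average this over $\D$ and $\rho$, and solve for $\E_\rho L$. The last claim follows from Theorem~\ref{thm:main}(i).
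\end{proof}

\section{PAC-Bayesian Bounds under the Averaged Assumption}
\label{sec:avg}

The proofs of Corollaries~4 and~5 in \cite{germain} treat the variables $L(f)-\ell(f,z_i)$ as independent when $f\sim\pi$, although they share $f$. This replaces $\E_\pi e^{n\psi_f(1)}$ by $(\E_\pi e^{\psi_f(1)})^n$, which can be much smaller. We show that the statements themselves fail, and then give a replacement. To this end, consider bounds of the form
\begin{equation}\label{eq:alpha}
\forall\rho:\qquad \E_\rho L\ \le\ \E_\rho\Lh+\alpha\,\KL(\rho\|\pi)+\frac1n\ln\frac1\delta+\kappa.
\end{equation}
The printed claim is that Assumption~\eqref{A} allows $\alpha=1/n$.

\begin{prop}\label{prop:false}
Given $n\geq1$, $\delta\in(0,1)$, $c\in[0,1)$ and $0\le\alpha<1-c$, there are a finite Bayesian model, a distribution $\D$ and a number $s^2$ such that the negative log-likelihood loss satisfies
\begin{equation}\label{eq:subG}
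\ln\E_\pi e^{\psi_f(\lambda)}\le\lambda^2s^2/2\qquad\text{for all }\lambda\in\R,
\end{equation}
while \eqref{eq:alpha} fails with probability one. If $\alpha=1/n$, then \eqref{eq:evidence} also fails with probability one.
\end{prop}

Condition~\eqref{eq:subG} is the sub-Gaussian assumption of \cite{germain}. It implies \eqref{A}, and also the stronger form displayed in their Equation~(16), because $u^2/2\le-\ln(1-u)-u$ on $(0,1)$. Taking $c<1/2$ thus refutes their Corollaries~4 and~5, as printed, for every $n\geq2$.

\begin{proof}
For $K>0$, set $M=2(1-c)K$ and $s^2=M^2/(2K)$, so that $\kappa=(1-c)K$. There is a single input, the labels are $0,1,\dots,2n$, and $\D$ is uniform on the labels $1,\dots,2n$. The parameters are subsets $T\subset\{1,\dots,2n\}$ of two kinds: the empty set, with prior mass $1-e^{-K}$, and the sets of size $n$, which share the mass $e^{-K}$ equally. For $1\le y\le2n$, let
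\[
p(y|T)=\frac1{2n}\ \text{ if }y\in T,\qquad p(y|T)=\frac{e^{-2M}}{2n}\ \text{ otherwise},
\]
and give the remaining probability, which is positive, to the label $0$.

The empty set has the almost surely constant loss $\ln(2n)+2M$. A set of size $n$ has risk $\ln(2n)+M$, and its loss deviates from this by $\pm M$ with equal probabilities. Therefore
\begin{equation}\label{eq:cosh}
\E_\pi e^{\psi_f(\lambda)}=1+e^{-K}\big(\cosh(\lambda M)-1\big)\ \le\ e^{\lambda^2M^2/(4K)},
\end{equation}
by a comparison of power series (Appendix~\ref{app:cosh}). This is \eqref{eq:subG}.

Almost surely, the $n$ observed labels lie in some set $T$ of size $n$. It has $\Lh(T)=\ln(2n)$ and $\pi(T)\geq e^{-K}4^{-n}$. For the point mass at $T$, Equation~\eqref{eq:alpha} would give $M\le\alpha(K+n\ln4)+\frac1n\ln\frac1\delta+\kappa$, that is,
\begin{equation}\label{eq:absurd}
(1-c-\alpha)K\ \le\ \alpha n\ln4+\frac1n\ln\frac1\delta.
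\end{equation}
This is false for large $K$. Finally, every parameter has risk at least $\ln(2n)+M$, and $Z\geq\pi(T)(2n)^{-n}$. Hence \eqref{eq:evidence} would give \eqref{eq:absurd} with $\alpha=1/n$.
\end{proof}

For instance, $n=10$, $c=\frac12$, $\delta=\frac1{20}$ and $K=5$ suffice for $\alpha=1/n$: the left side of \eqref{eq:absurd} is $2$, and the right side is below $1.69$.

\paragraph{A valid bound.}
The coefficient of the divergence depends on which moment of $e^{\psi_f(1)}$ is controlled under the prior.

\begin{thm}\label{thm:avg}
Given $\D$, $\F$, $\ell$, $\pi$, $\delta\in(0,1]$ and $k\in[1,n]$, suppose that $\E_\pi e^{k\psi_f(1)}\le e^{k\kappa}$. Then, with probability at least $1-\delta$, Equation~\eqref{eq:alpha} holds with $\alpha=1/k$.
\end{thm}
\begin{proof}
Write $\psi=\psi_f(1)$, which is finite $\pi$-almost surely, and let
\[
h_0=e^{k(\psi-\kappa)},\qquad h=\delta\,h_0\,e^{n(L-\Lh-\psi)}.
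\]
We have $\E_\pi h_0\le1$ and $\E_S\,h=\delta h_0$. As before, $\E_\pi h\le1$ with probability at least $1-\delta$. On this event, apply \eqref{star} to both terms on the right of the identity
\[
L-\Lh-\frac1k\ln r-\frac1n\ln\frac1\delta-\kappa\ =\ \frac1n\ln\frac hr+\Big(\frac1k-\frac1n\Big)\ln\frac{h_0}r.\qedhere
\]
\end{proof}

With $k=1$, the theorem shows that Assumption~\eqref{A} allows $\alpha=1$. By Proposition~\ref{prop:false}, no smaller coefficient is valid for $c=0$, nor for all $c\in(0,1)$ at once, whatever the sample size. With $k=n$, the hypothesis is the moment estimate that the proof in \cite{germain} sets out to establish, and the conclusion is the printed one.

\section{Analysis of Model Selection}
\label{sec:ms}

Consider $N$ models with parameter sets $\Theta_i$, priors $\pi_i$, marginal likelihoods $Z_i$ and Bayesian posteriors $\rho_i^*$. Following the hierarchical viewpoint of \cite[Section~5]{germain}, one application of Theorem~\ref{thm:main} gives their bounds for both model selection and model averaging.

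\begin{cor}
Given $\delta\in(0,1]$ and $N$ models satisfying \eqref{P} with the same $s^2$ and $c$, let $\rho^*$ be the Bayesian posterior for the prior $\pi=\frac1N\sum_i\pi_i$ on the disjoint union of the $\Theta_i$. With probability at least $1-\delta$,
\[
\forall i:\quad\E_{\rho_i^*}L\le\kappa-\frac1n\ln\frac{Z_i\,\delta}N,
\qquad\text{and}\qquad
\E_{\rho^*}L\le\kappa-\frac1n\ln\frac{\delta\sum_iZ_i}N.
\]
\end{cor}
\begin{proof}
The density of $\rho_i^*$ with respect to $\pi$ is $Ne^{-n\Lh}/Z_i$ on $\Theta_i$ and zero elsewhere, so $J(\rho_i^*)=-\ln(Z_i/N)$. Moreover, $Z=\frac1N\sum_iZ_i$. Apply \eqref{eq:uniform} and \eqref{eq:evidence}.
\end{proof}

\section{Linear Regression}
\label{sec:linreg}

\paragraph{The model.}
Let $(x,y)\in\R^d\times\R$ be a centered Gaussian vector, and let $\ell$ be the negative log-likelihood of $p(y|x,w)=\mathcal N(y\,|\,w\cdot x,\sigma^2)$, with $\sigma>0$ fixed. The residual $y-w\cdot x$ is a centered Gaussian variable, whose variance $v(w)$ is the squared-loss risk of $w$. A Gaussian integral gives
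\[
L(w)=\tfrac12\ln(2\pi\sigma^2)+\frac{v(w)}{2\sigma^2},\qquad m(w)^{-2}=2\pi\big(\sigma^2+v(w)\big),
\]
where $2\pi$ denotes the usual constant.

\paragraph{Failure of the uniform bound.}
The application in \cite{germain} has $x\sim\mathcal N(0,\sigma_x^2I)$ and the prior $\mathcal N(0,\sigma_\pi^2I)$. It does not satisfy \eqref{P}, since $\psi_w(1)=L(w)+\ln m(w)$ tends to infinity with $\|w\|$. In fact, \eqref{eq:uniform} fails there. For $\rho=\mathcal N(te_j,\sigma_\pi^2I)$, where $e_j$ is a coordinate vector, the quantity $n\E_\rho L-J(\rho)$ is a polynomial of degree at most two in $t$. The coefficient of $t^2$ is
\[
\frac1{2\sigma^2}\sum_{i=1}^n\big(\sigma_x^2-x_{ij}^2\big)-\frac1{2\sigma_\pi^2}.
\]
These $d$ coefficients are independent, and by the central limit theorem each is positive with probability tending to $\frac12$ as $n\to\infty$. Hence, on an event of probability tending to $1-2^{-d}$, no finite $\kappa$ makes \eqref{eq:uniform} true.

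\paragraph{A bound from the marginal likelihood.}
The marginal likelihood nevertheless controls the risk of the Bayesian posterior.

\begin{cor}\label{cor:linreg}
Given the model above, any prior on $\R^d$, $n\geq2$ and $\delta\in(0,1]$, with probability at least $1-\delta$,
\[
\E_{w\sim\rho^*}\,v(w)\ \le\ \frac{(Z\delta)^{-2/n}}{2\pi}-\sigma^2.
\]
\end{cor}
\begin{proof}
For the function $h$ of \eqref{eq:hm}, we have $\E_\pi h=Z\delta\;\E_{\rho^*}m^{-n}$. On the event $\E_\pi h\le1$, convexity of $u\mapsto u^{n/2}$ gives $(\E_{\rho^*}m^{-2})^{n/2}\le1/(Z\delta)$. Substitute the value of $m^{-2}$.
\end{proof}

Equivalently, with $\tau=-\frac1n\ln(Z\delta)-\frac12\ln(2\pi\sigma^2)\geq0$, Equation~\eqref{eq:evidence} holds with $\kappa$ replaced by $\frac12(e^{2\tau}-1-2\tau)$. This term is computed from the sample and involves no parameter of $\D$. It is below the value $\kappa\simeq0.14$ used in the experiment of \cite{germain} whenever $\tau\le0.33$.

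\section{Conclusion}

The optimality of the Bayesian posterior and its PAC-Bayesian guarantee are two instances of Inequality~\eqref{star}. In the first, the function $h$ has mass one by construction. In the second, it has mass at most one with probability at least $1-\delta$. The argument also shows where the tail assumption matters: the moment generating function factorizes over the sample for a fixed predictor, and an assumption averaged over the prior can cost a factor $n$ on the divergence.

\appendix
\section{Supplementary Material}

\subsection{Related Work}
\label{app:related}

\paragraph{Zhang (2006) \cite{zhang} and Catoni (2007) \cite{catoni}.}
These are the closest antecedents of our proof. Theorem~2.1 of \cite{zhang}, with its two parameters equal to one, bounds $-\E_\rho\ln m$ by $\frac1n[J(\rho)+\ln\frac1\delta]$. This implies \eqref{eq:uniform} under \eqref{P}, and the normalization in \eqref{eq:hm} comes from there. The reweighting of the prior by $h_0$ in Theorem~\ref{thm:avg} is an instance of Catoni's use of distribution-dependent priors.

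\paragraph{Banerjee (2006) \cite{banerjee} and Gr\"unwald (2007, 2012) \cite{mdl,safe}.}
Banerjee derives both PAC-Bayesian and Bayesian log-loss bounds from one compression lemma. The identity $J(\rho^*)=-\ln Z$ is credited in \cite{germain} to \cite{safe}. Applying Markov's inequality to a mixture of likelihood ratios is the argument behind Barron's no-hypercompression inequality; see \cite{mdl}.

\paragraph{Shalaeva et al.\ (2020) \cite{shalaeva}.}
This work revisits the regression bound of \cite{germain} and evaluates the Gaussian moment that we call $m(w)$. That moment enters their bound through an average under the prior. Corollary~\ref{cor:linreg} averages it under the Bayesian posterior instead.

\paragraph{Morningstar, Alemi and Dillon (2022) \cite{morningstar}.}
These authors point out that the proofs of Corollaries~4 and~5 of \cite{germain} are incorrect, and give a correction for losses that are sub-Gaussian at every parameter. The detection of the gap and this way of repairing it are theirs. We know of no earlier counterexample to the statements themselves.

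\paragraph{Other references.}
Bounds under pointwise assumptions on $\psi_f$ appear in \cite{bm}, which covers \eqref{eq:uniform}, and in \cite{casado}, which lets the assumption vary with the predictor. An averaged assumption is used correctly, one example at a time, for bounds in expectation in \cite{bu}. Using the tangent bound $\ln u\le u-1$ in place of a log-partition function is familiar from the variational representation of the divergence in \cite{nwj}.

\subsection{Proof of Equation~\eqref{eq:cosh}}
\label{app:cosh}

We show that $1+e^{-K}(\cosh t-1)\le e^{t^2/(4K)}$ for all real $t$ and $K>0$. Both sides are even power series with constant term $1$. Comparing the coefficients of $t^{2j}$ for $j\geq1$, it suffices to prove
\[
K^je^{-K}\ \le\ \frac{(2j)!}{4^j\,j!}\ =\ \prod_{i=1}^j\Big(i-\frac12\Big).
\]
The left side is largest at $K=j$, where its logarithm is $j\ln j-j=\int_0^j\ln u\,du$. By concavity, $\int_{i-1}^i\ln u\,du\le\ln(i-\frac12)$. Summing over $i=1,\dots,j$ gives the claim.\qed

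\end{document}
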